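# Dynamic Assortment in Two-Sided Platforms: The Cost of Learning at Every Epoch Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-way learning problem of Roy, Sunar and Swaminathan (2026). A platform displays assortments of sellers, customers send proposals, and sellers review them once every $K$ periods. Both sides follow multinomial logit models with unknown parameters. We consider homogeneous customers and sellers whose outside option grows with the review cycle. For every $K$, we determine the best worst-case regret over $M$ cycles against the exact clairvoyant dynamic program. Up to logarithmic factors, it is
$$\sqrt M\,K^{-3/4}+\min\{\sqrt K,\;M^{1/3}\}.$$
This rate is not monotone in $K$. It falls from $M^{1/2}$ to $M^{1/5}$ and then rises, because the randomness of customer choices provides free exploration that long cycles average away. No cycle length yields the polylogarithmic worst-case growth reported for this problem. Such growth is attainable with long cycles if the sellers' preferences are known.

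**Key words:** assortment optimization; two-way learning; two-sided platform; minimax regret; dynamic programming

## 1. Introduction

On many service platforms, a sale requires two decisions. A customer picks a seller from a displayed assortment, and the seller later decides whether to accept. Roy, Sunar and Swaminathan (2026), hereafter RSS, introduced the *two-way learning* (TWL) problem, in which the platform must learn the multinomial logit (MNL) preferences of both sides. The two sides act at different speeds. A customer chooses in every period, whereas sellers respond only at the end of each *epoch* of $K$ periods.

RSS report matching worst-case regret bounds of order $\log^2(NT)$ for $N$ sellers and $T$ periods. The upper bound cannot hold in the worst case. With $K=1$ and one seller displayed at a time, the model is a Bernoulli bandit, whose worst-case regret is $\Omega(\sqrt T)$ (Auer et al. 2002). The gap lies in the proof of their Lemma 1, which concludes that, with high probability, each seller is displayed only $O(\log t)$ times in $t$ periods. We use their model but none of their theorems.

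The bandit example says little about the effect of the epoch length. When $K$ is large, proposals to the same seller compete, so the reward is concave and small estimation errors are cheap. We ask how far this lowers the worst-case regret.

### 1.1. Summary of Main Results and Contributions

Let $T=MK$. We consider one customer type, a fixed number of sellers, and the scaling in Assumption 1 below. Theorem 1 bounds the regret of an upper confidence bound (UCB) algorithm for every assortment size $B$. Theorem 2 gives a lower bound for all policies when $B\le N-2$. The bounds agree up to powers of $\log T$:

| Epoch length | In terms of $T$ | Minimax regret |
|---|---|---|
| $K\le M^{2/5}$ | $K\le T^{2/7}$ | $\sqrt M\,K^{-3/4}$ |
| $M^{2/5}\le K\le M^{2/3}$ | $T^{2/7}\le K\le T^{2/5}$ | $\sqrt K$ |
| $K\ge M^{2/3}$ | $K\ge T^{2/5}$ | $M^{1/3}$ |

The best rate over all epoch lengths is therefore $M^{1/5}$. In the middle range, longer epochs make learning harder, and the horizon enters only through logarithms.

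To see where these rates come from, call a seller *marginal* if her first proposal is worth about as much as the last proposal to a busy seller. Demand in an epoch fluctuates by about $\sqrt K$, so even the clairvoyant sends a marginal seller about $\sqrt K$ proposals per epoch. The first rate is the cost of ranking two nearly identical marginal sellers from these data. The second is the cost of ruling out a seller who lies just beyond the reach of the fluctuations. The third caps the second, because very small gaps are not worth resolving.

Theorem 3 shows that the seller side is responsible for the last two rates. If seller preferences are known and $K\ge\sqrt M$, the worst-case regret is polylogarithmic.

The main technical obstacle is the benchmark. A fluid approximation loses order $1/K$ per epoch, which is far too much near $K=M^{2/5}$. We control the exact dynamic program to within $\log^2T/K^2$, with no nondegeneracy assumption.

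### 1.2. Related Literature

Ashlagi et al. (2022) and Aouad and Saban (2023) study two-sided assortment problems with known preferences. For one-sided MNL learning, the minimax regret is $\widetilde\Theta(\sqrt{NT})$ (Agrawal et al. 2019, Chen and Wang 2018).

The closest learning problems divide a budget among tasks and observe binary successes. Lattimore et al. (2014) and Bachoc et al. (2025) obtain square-root worst-case lower bounds and polylogarithmic instance-dependent upper bounds. Montanari et al. (2026) obtain polylogarithmic regret under conditions that include strong concavity and an interior optimum. In these papers the learner sets a divisible allocation directly. Our first two rates arise because proposals are indivisible and random. To our knowledge, these rates and the resulting non-monotonicity are new.

We borrow three ideas. Free exploration from randomness is known in contextual bandits (Kannan et al. 2018, Bastani et al. 2021). Running controlled processes on separate clocks goes back to Kurtz (1980) and Mandelbaum (1987). Finally, the rule in Lemma EC.3 re-solves a fluid problem and takes an action of large weight. It follows Bumpensanti and Wang (2020) and Vera and Banerjee (2021), and a related rule for MNL assortments appears in arXiv:2612.29836.

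### 1.3. Organization

Section 2 states the problem and §3 the algorithm. Sections 4 and 5 give the upper and lower bounds with proof outlines. Section 6 treats known seller preferences, and §7 concludes. Complete proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $N$ sellers and $M$ epochs of $K$ periods. In each period, the platform displays a set $S$ of at most $B\le N$ sellers. The customer chooses $j\in S\cup\{0\}$ with probability
$$p_j(S)=\frac{v_j}{1+\sum_{i\in S}v_i},\qquad v_0=1,$$
where $0$ means no proposal. We regard $p(S)$ as a vector in $\mathbb R^{N+1}$, with zeros outside $S\cup\{0\}$.

Let $n=(n_0,\dots,n_N)$ count the choices made in an epoch. At its end, seller $i$ independently accepts one proposal with probability $u_in_i/(1+u_in_i)$. Each match pays one unit, and the other proposals expire. The platform observes all decisions.

**Assumption 1.** For a fixed $\delta\in(0,1)$, we have $u_i=\mu_i/K$ and $\theta=(v,\mu)\in\Theta=[\delta,1]^{2N}$.

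Equivalently, a proposal has weight $\mu_i$, and the seller's outside option gains one unit of weight per period. This keeps match probabilities from saturating, so epochs of different lengths have comparable stakes. All these instances satisfy Assumption 1 of RSS. With $f(x)=x/(1+x)$, the expected reward given $n$ is
$$F(n)=\sum_{i=1}^N f(\mu_in_i/K).$$

Throughout, $L=\log(3T)$. The letters $c$ and $C$ denote positive constants that depend only on $N$ and $\delta$. Constants without a subscript may change from line to line.

### 2.1. The Clairvoyant Dynamic Program

A *plan* $a$ chooses the assortments of one epoch as a function of the earlier choices in that epoch. Its value is $J_a(\theta)=\mathbb E F(n^a)$. The clairvoyant earns $V(\theta)=\max_aJ_a(\theta)=W_K(0)$, where $W_0=F$ and
$$W_k(n)=W_{k-1}(n)+\max_{|S|\le B}\sum_{j\in S}p_j(S)\,[W_{k-1}(n+e_j)-W_{k-1}(n)].\tag{1}$$
Write $\Delta_a(\theta)=V(\theta)-J_a(\theta)$.

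### 2.2. Worst-Case Regret

Given its random seed and the history before epoch $m$, an admissible policy $\pi$ follows some plan $a_m$. Its regret is
$$\mathrm{Reg}_\pi(\theta)=\sum_{m=1}^M\mathbb E\,\Delta_{a_m}(\theta).$$
We compare $\inf_\pi\sup_{\theta\in\Theta}\mathrm{Reg}_\pi(\theta)$ with
$$\rho(M,K)=\sqrt M\,K^{-3/4}+\min\{\sqrt K,M^{1/3}\}.$$

## 3. The DP-UCB Algorithm

At the start of an epoch, let $A_i$ and $Y_i$ be the numbers of past proposals and matches of seller $i$. Let $O_i$ count the past periods in which $i$ was displayed and the customer made no proposal. Let $n_{i,l}$ be the number of proposals to $i$ in an earlier epoch $l$.

**Step I: Customer UCBs.** Let $\tilde v_i$ be the largest $x\in[\delta,1]$ such that
$$f(x)\le\frac{A_i}{A_i+O_i}+\sqrt{\frac{L}{A_i+O_i}}.$$
Set $\tilde v_i=1$ if $A_i+O_i=0$.

**Step II: Seller UCBs.** Let $\tilde\mu_i$ be the largest $x\in[\delta,1]$ such that
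$$\sum_l f(xn_{i,l}/K)\le Y_i+2\sqrt{LA_i/K}+4L.$$
In either step, use $\delta$ if no such $x$ exists.

**Step III: Assortments.** Solve (1) with parameters $(\tilde v,\tilde\mu)$, and follow the resulting plan for the epoch.

For fixed $N$, the dynamic program has polynomially many states in $K$.

## 4. Upper Bound on the Regret of DP-UCB

**Theorem 1 (Upper Bound).** *For all $M$, $K$ and $B\le N$,*
$$\sup_{\theta\in\Theta}\mathrm{Reg}_{\text{DP-UCB}}(\theta)\le CL^5\rho(M,K).$$

### 4.1. Proof Outline for Theorem 1

Put $\varepsilon_i=\sqrt{LK/(K+A_i)}$.

**Lemma 1.** *With probability at least $1-C/T$, for all epochs and sellers,*
$$0\le\tilde v_i-v_i\le C\sqrt{L/(1+A_i)},\qquad 0\le\tilde\mu_i-\mu_i\le C\varepsilon_i.$$

A standard argument covers $K<C_0L^5$. Lemmas 2–4 assume $K\ge C_0L^5$, where the large constant $C_0$ is chosen last.

We couple plans through independent unit-rate Poisson processes $P_0,\dots,P_N$, called *clocks*. While $S$ is displayed, each clock $j\in S\cup\{0\}$ advances at speed $v_j$, and the others pause. The first ring determines the customer's choice and ends the period. This reproduces the MNL probabilities.

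Run an arbitrary plan $a$ and an optimal plan $b$ on the same clocks. Define
$$X=|n^a-n^b|,\qquad Q=K^2\Delta_a+L^2,\qquad s=\sqrt{K/L}.$$

**Lemma 2 (Proximity).** $\mathbb EX^2\le CQ$.

Thus a nearly optimal plan ends close to the optimal plan on the same clocks, although the counts themselves fluctuate on the scale $\sqrt K$. The next lemma expresses that a nearly optimal plan which uses a seller at all tends to send her about $s$ proposals or more.

**Lemma 3 (Free Exploration).** *For every seller $i$,*
$$\mathbb E\min\{n_i^a,X\}\le C\sqrt{Q\,\mathbb En_i^a/s}.$$

Now let $a$ be the plan chosen by DP-UCB, and condition on the history before the epoch. The quantity
$$I=\frac1K\sum_i\varepsilon_i^2\,\mathbb En_i^a$$
measures the information gained in the epoch.

**Lemma 4.** *If the bounds of Lemma 1 hold at the start of the epoch, then*
$$\Delta_a\le\frac CK\sum_i(\tilde\mu_i-\mu_i)\,\mathbb E\min\{n_i^a,X\}+C\Big(\frac{\sqrt{IQ}}K+LI+T^{-10}\Big).$$

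Since $Q$ contains $\Delta_a$, Lemmas 3 and 4 give an inequality that can be solved for $\Delta_a$. Up to logarithms, the result is $\Delta_a\lesssim\sqrt K\,I+K^{-3/4}\sqrt I$. The expected values of $I$ sum to $O(L^2)$ over all epochs, which yields the first two rates. Using Lemma 2 in place of Lemma 3 yields the third.

## 5. Lower Bound for Every Admissible Policy

**Theorem 2 (Lower Bound).** *Let $B\le N-2$ and $\delta\le1/(40B)$. For all $M$, $K$ and every admissible policy $\pi$,*
$$\sup_{\theta\in\Theta}\mathrm{Reg}_\pi(\theta)\ge c\,\rho(M,K)/\sqrt L.$$
*This holds even if $v$ is known. In particular, the worst-case regret is at least $cM^{1/5}/\sqrt L$ for every $K$.*

### 5.1. Proof Outline for Theorem 2

**Problem instance.** All sellers have $v_i=\bar v=1/(40B)$. There are $B-1$ *anchors* with $\mu_i=1$. The other sellers, who include sellers 1, 2 and 3, form the *pool* and have $\mu_i\in[1/16,1/6]$.

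An assortment is *standard* if it consists of all anchors and one pool seller. It sends a proposal to the pool with probability $\bar p=\bar v/(1+B\bar v)$. Let $D$ count the nonstandard periods of an epoch. Let $\bar F(n)$ be the largest reward obtainable from $n$ by redistributing the pool's proposals within the pool.

**Lemma 5.** *It is optimal to display, in every period, the standard assortment whose pool seller gains most from one more proposal. Moreover, every plan satisfies*
$$\Delta_a\ge\mathbb E\ell,\qquad\text{where }\ \ell=\bar F(n)-F(n)+cD/K.$$

This reduces the problem to allocating a binomial number of proposals. We then place either one seller near the margin or two nearly identical sellers on it.

**Lemma 6 (One Marginal Seller).** *Every policy has regret at least $c\min\{\sqrt{K/L},M^{1/3}\}$ on some such instance.*

**Lemma 7 (Marginal Twins).** *If $K\le M^{2/5}$, every policy has regret at least $c\sqrt M\,K^{-3/4}$ on some such instance.*

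The first term of $\rho$ is the larger one when $K\le M^{2/5}$, and the second is the larger one otherwise. Lemmas 6 and 7 therefore imply Theorem 2.

## 6. Extension: Known Seller Preferences

Theorem 2 shows that knowing the customers does not improve the rate. Knowing the sellers does.

**Theorem 3.** *Suppose that $\mu$ is known, and run DP-UCB with $\tilde\mu=\mu$. Its worst-case regret is at most $CL^6(1+\sqrt M/K)$.*

At $K=\sqrt M$, for example, learning only the customers has polylogarithmic worst-case regret. Learning both sides has regret $\widetilde\Theta(M^{1/4})$.

## 7. Conclusions

Competition among proposals can reduce the worst-case cost of two-way learning from $M^{1/2}$ to $M^{1/5}$, and no further. Lengthening epochs beyond $M^{2/5}$ removes useful randomness and raises the cost again.

We have not optimized the logarithmic factors or the dependence on $N$, and the lower bound does not cover $B\ge N-1$. The upper bound also relies on homogeneous customers. With several types, a seller's reward depends only on a weighted sum of her proposal counts, so the strong concavity that we use fails.

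# Electronic Companion

## EC.1. Supplementary Lemmas

For a vector $w$ with $w_0=0$ and any real $t$,
$$w\cdot p(S)-t=p_0(S)\Big[\sum_{j\in S}v_j(w_j-t)-t\Big].\tag{2}$$

**Lemma EC.1.** *$V$ is nondecreasing in every parameter. If $a$ solves (1) for $(\tilde v,\tilde\mu)$, then for every $v'\in[\delta,1]^N$,*
$$J_a(\tilde v,\tilde\mu)-J_a(v',\tilde\mu)\le\frac CK\sum_i|\tilde v_i-v_i'|\;\mathbb E_{v'}n_i^a.$$

*Proof.* By (2), $\max_Sw\cdot p(S)\ge t$ exactly when $\max_S\sum_{j\in S}v_j(w_j-t)^+\ge t$. Hence this maximum is nondecreasing in $v$, as in Agrawal et al. (2019). Induction in (1) gives monotonicity in $v$, and monotonicity in $\mu$ is immediate.

A plan used from state $n$ can be copied from state $n+e_j$, and conversely. Each bracket in (1) therefore lies between the smallest and largest increments of the terminal reward in coordinate $j$. In particular, it lies in $[0,1/K]$.

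Telescope the value functions for $(\tilde v,\tilde\mu)$ along a run of $a$ under $v'$. A period displaying $S$ contributes at most $(C/K)\sum_{i\in S}|\tilde v_i-v_i'|$ in expectation. The expected number of displays of $i$ is at most $C\,\mathbb E_{v'}n_i^a$. ∎

The rest of this section assumes $K\ge C_0L^5$.

**Exposures and noise.** Let $y_j$ be the final position of clock $j$, which we call its *exposure*. Put $\xi_j(t)=P_j(t)-t$ and $\xi(y)=(\xi_j(y_j))_j$. Then $n=y+\xi(y)$ and $\mathbf 1\cdot n=K$.

The vector $y$ lies in the cone $\mathcal K$ generated by the vectors $p(S)$. The polytope $\{x\in[0,1]^N:\sum_j x_j\le B\}$ has integral vertices, so
$$\mathcal K=\Big\{y:\ y_j/v_j\ge0,\ \ y_0-y_j/v_j\ge0\ \ (j\ge1),\ \ By_0-\sum_{j\ge1}y_j/v_j\ge0\Big\}.\tag{3}$$
Each linear form $h$ in (3) has either $h(p(S))=0$ or $h(p(S))\ge1/(N+1)$.

Let $\mathcal E$ be the event that
$$|\xi_j(t)-\xi_j(t')|\le C\big(\sqrt{L|t-t'|}+L\big)\quad\text{for all }j\text{ and }t,t'\in[0,2K].\tag{4}$$
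Bernstein's inequality at integer endpoints, together with monotonicity of $P_j$, gives $\mathbb P(\mathcal E^c)\le T^{-10}$. On $\mathcal E$, no clock passes $2K$, and $|\xi(y)|\le C\sqrt{KL}$. Moreover, any $k$ consecutive periods advance each clock by at most $C(k+L)$.

The exposure $y_j$ never exceeds the $K$th arrival time of $P_j$. Cauchy–Schwarz thus gives $\mathbb E[(|y|+K^2)\mathbf 1_{\mathcal E^c}]\le CT^{-4}$. This bounds all contributions of $\mathcal E^c$ below.

We allow plans to look at the portions of the clocks already read. By memorylessness, such plans still earn at most $V$.

**The best exposure for a given noise.** For $|\xi|_1\le K/2$, define
$$G(\xi)=\max\{F(y+\xi):\ y\in\mathcal K,\ \mathbf 1\cdot(y+\xi)=K\},$$
and let $y^*(\xi)$ be the maximizer. Put
$$r(\xi)=K^2\nabla F(y^*(\xi)+\xi),\qquad R(\xi)=\max_Sr(\xi)\cdot p(S),\qquad d_i(\xi)=R(\xi)-\max_{S\ni i}r(\xi)\cdot p(S).$$
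A feasible $y$ equals $y^*(\xi)$ exactly when it is a nonnegative combination of vectors $p(S)$ that maximize $\nabla F(y+\xi)\cdot p(S)$. This is the first-order optimality condition.

**Lemma EC.2.** *The maps $y^*$, $r$ and $d_i$ are $C$-Lipschitz, and $\nabla G$ is $(C/K^2)$-Lipschitz. For every feasible $y$ and every seller $i$,*
$$K^2[G(\xi)-F(y+\xi)]\ge d_i(\xi)\,y_i+c\,|y-y^*(\xi)|^2.\tag{5}$$
*In particular, $d_i(\xi)>0$ implies $y_i^*(\xi)=0$.*

*Proof.* Write $y=(K-\mathbf 1\cdot\xi)x$, with $x$ in the fixed polytope $\mathrm{conv}\{p(S)\}$. As a function of $(x,\xi/K)$, the objective has bounded derivatives up to order two. It is $c$-strongly concave in $x$ on this polytope. Its maximizer is therefore Lipschitz in $\xi/K$, and the envelope theorem gives the claim about $\nabla G$.

Strong concavity bounds the left side of (5) below by $r\cdot(y^*-y)+c|y-y^*|^2$. If $y=\sum_S\alpha_Sp(S)$ with $\alpha\ge0$, then
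$$r\cdot(y^*-y)=\sum_S\alpha_S\,[R-r\cdot p(S)]\ge d_iy_i.\qquad∎$$

For a plan $a$, define its *loss* by
$$\Lambda_a=K^2\,[G(\xi(y^a))-F(n^a)]\ \text{ on }\mathcal E,\qquad\Lambda_a=0\ \text{ on }\mathcal E^c.$$

**Lemma EC.3.** *Some plan has $\Lambda\le CL^2$ on every path.*

*Proof.* With $k$ periods left, let $y^k$ be the current exposure. Put $\xi^k=\xi(y^k)$ and $z^k=y^*(\xi^k)-y^k$, so that $\mathbf 1\cdot z^k=k$.

If $z^k\in\mathcal K$, write it as a nonnegative combination of at most $N+1$ vectors $p(S)$. Display an $S$ whose weight is at least $k/(N+1)$. If $z^k\notin\mathcal K$, display anything. At $k_0=\lceil C_1L\rceil$, keep the chosen assortment until the epoch ends.

We first show by induction that $z^k\in\mathcal K$ on $\mathcal E$ for all $k\ge k_0$. Fix a form $h$ in (3). If $h$ vanishes on every assortment displayed so far, then $h(z^k)=h(y^*(\xi^k))\ge0$.

Otherwise, suppose that the latest assortment with $h(p(S))>0$ was displayed with $j>k$ periods left. The selection rule gives $h(z^j)\ge cj$. Since then, $h(y)$ has increased only in that one period, and hence by at most $CL$. By (4), the target $y^*$ has moved by at most $C(\sqrt{Lj}+L)$. For large $C_1$,
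$$h(z^k)\ge cj-C(\sqrt{Lj}+L)\ge0.$$
This completes the induction.

Put $\xi^\circ=\xi^{k_0}$ and $r^\circ=r(\xi^\circ)$. Every displayed $S$ has positive weight in a decomposition of $y^*(\xi^\circ)=y^{k_0}+z^{k_0}$. Thus every displayed $S$ maximizes $r^\circ\cdot p(S)$.

Let $y$ be the final exposure, and put $\xi=\xi(y)$. The vectors $y$ and $y^*(\xi)$ have the same coordinate sum, so $r^\circ\cdot(y^*(\xi)-y)\le0$. Also, $|y-y^*(\xi^\circ)|+|\xi-\xi^\circ|\le CL$. By concavity,
$$\Lambda\le K^2\nabla F(n)\cdot(y^*(\xi)-y)\le|K^2\nabla F(n)-r^\circ|\;|y^*(\xi)-y|\le CL^2.\qquad∎$$

Let $\bar y=y^*(0)$ and $\kappa=\delta/(5N(N+1))$. Call coordinate $j$ *heavy* if $\bar y_j\ge\kappa K$, and *light* otherwise. Coordinate $0$ is heavy. The next lemma shows that noise in the heavy clocks can bring any nearly marginal seller into use.

**Lemma EC.4.** *Let $i$ be light, $|\xi|\le C\sqrt{KL}$ and $d_i(\xi)\le s$. There is a vector $\xi'$ that agrees with $\xi$ on the light coordinates and satisfies $|\xi'-\xi|\le Cs$ and $y_i^*(\xi')\ge2s$.*

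*Proof.* Write $y=y^*(\xi)$ and $n=y+\xi$. Define the scores $\sigma_j=v_j(r_j-R)$, and let $\beta$ be the $B$th largest of $\sigma_1^+,\dots,\sigma_N^+$. By (2), $R$ is the sum of the $B$ largest of these positive parts. The first-order condition for $y\in\mathcal K$ becomes
$$\sigma_j>\beta\Rightarrow y_j=v_jy_0,\qquad\sigma_j<\beta\Rightarrow y_j=0,\qquad\beta>0\Rightarrow\sum_{j\ge1}y_j/v_j=By_0.\tag{6}$$
Identity (2) also gives $(\beta-\sigma_i)^+\le(N+1)d_i\le Cs$.

*New counts.* As a function of $n_j$, the value $r_j$ is of order $K$ and has slope in $[-C,-c]$. Put $\lambda=1-C_2s/K$. For each $j\ge1$, increase $n_j$ to the value $n_j'$ at which $r_j$ becomes
$$r_j'=\min\big\{r_j,\ \lambda\,(R+\max\{\sigma_j,\beta\}/v_j)\big\}.$$
Since $r_j'\ge\lambda r_j$, we have $0\le n_j'-n_j\le Cs$. The bound on $(\beta-\sigma_i)^+$ gives $n_i'-n_i\ge2s$ when $C_2$ is large.

If $\sigma_j\ge\beta$, the new score $v_j(r_j'-\lambda R)$ equals $\lambda\sigma_j$. Otherwise it is at most $\lambda\beta$, with equality whenever $n_j'>n_j$. Hence the new values of $R$ and $\beta$ are $\lambda R$ and $\lambda\beta$.

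*New exposures.* Put $y_j'=y_j+n_j'-n_j$ for light $j$, and provisionally put $y_j'=y_j$ for heavy $j$. Light coordinates have $y_j'\le2\kappa K$, while $y_0\ge K/(2N+2)$. Therefore
$$\sum_{j\text{ light}}y_j'/v_j<y_0.\tag{7}$$
By (6), light sellers have $\sigma_j\le\beta$. Heavy sellers have $y_j\ge\kappa K/2$, and hence $\sigma_j\ge\beta$. There are two cases.

- Some heavy seller has $\sigma_j=\beta$. Decrease her exposure by at most $Cs$, so that $\sum_{j\ge1}y_j'/v_j=\sum_{j\ge1}y_j/v_j$.
- All heavy sellers have $\sigma_j>\beta$. There are then at most $B-1$ of them. By (7), the capacity constraint is slack for both $y$ and $y'$, and (6) forces $\beta=0$.

In both cases $y'\in\mathcal K$, and $y'$ satisfies (6) for the new scores. Put $n_0'=K-\sum_{j\ge1}n_j'$ and $\xi'=n'-y'$. Then $y'=y^*(\xi')$, and $\xi'$ has the required properties. ∎

## EC.2. Proofs for the Upper Bound

### EC.2.1. Proof of Lemma 1

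Consider the periods in which $i$ is displayed and the choice is $i$ or $0$. The successive indicators of choosing $i$ are independent Bernoulli variables with mean $f(v_i)$. Hoeffding's inequality and a union bound over the sample size give the first claim.

The process $Y_i-\sum_lf(\mu_in_{i,l}/K)$ is a martingale with increments bounded by one. Conditioning on the proposals before each seller decision, its predictable variance is at most $A_i/K$. By Freedman (1975), the probability that such a martingale ever exceeds $\sqrt{2jx}+2x/3$ in absolute value while its predictable variance is at most $j$ is at most $2e^{-x}$.

Take $x=2L$ and a union bound over $j=1,\dots,M$. With probability at least $1-C/T$, the martingale stays within the radius used in Step II. The sum in Step II has derivative at least $A_i/(4K)$ in $x$. Hence
$$0\le\tilde\mu_i-\mu_i\le C\min\{1,\sqrt{LK/A_i}\}\le C\varepsilon_i.\qquad∎$$

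### EC.2.2. Proof of Lemma 2

Run any two plans on the same clocks. Denote their exposures by $y,y'$, their losses by $\Lambda,\Lambda'$, and their values by $J,J'$. On $\mathcal E$, Lemma EC.2 and (4) give
$$|y-y'|\le C(\sqrt\Lambda+\sqrt{\Lambda'})+C\big(\sqrt{L|y-y'|}+L\big).$$
Absorbing the square-root term and using (4) again, we obtain
$$|y-y'|+|n-n'|\le C(\sqrt\Lambda+\sqrt{\Lambda'}+L).\tag{8}$$

We next compare the noise that the two plans encounter. Multiply $G$ by a smooth cutoff in $\xi/K$ that equals one for $|\xi|_1\le K/4$ and vanishes for $|\xi|_1\ge K/2$. The resulting function $\hat G$ is bounded and has a $(C/K^2)$-Lipschitz gradient on all of $\mathbb R^{N+1}$.

After the first plan ends, the unread parts of the clocks are fresh Poisson processes. Running the second plan reads clock $j$ for a further time $(y_j'-y_j)^+$. Given the first run and the other clocks, this is an integrable stopping time.

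Let $y\vee y'$ be the coordinatewise maximum. By Wald's identities, $\xi(y\vee y')-\xi(y)$ has mean zero given the first run, and its expected squared norm is at most $\mathbb E|y-y'|_1$. Taylor's formula gives
$$|\mathbb E\hat G(\xi(y\vee y'))-\mathbb E\hat G(\xi(y))|\le CK^{-2}\,\mathbb E|y-y'|.$$
The same bound holds with $y$ and $y'$ exchanged. Since $J=\mathbb E\hat G(\xi(y))-K^{-2}\mathbb E\Lambda+O(T^{-10})$, inequality (8) yields
$$K^2(J'-J)\ge\mathbb E\Lambda-\mathbb E\Lambda'-C\,\mathbb E(\sqrt\Lambda+\sqrt{\Lambda'}+L).$$

Let the first plan be $a$ and the second be the plan of Lemma EC.3. Then $K^2\Delta_a\ge\frac12\mathbb E\Lambda_a-CL^2$, so
$$\mathbb E\Lambda_a\le CQ.\tag{9}$$
In particular, the optimal plan $b$ has $\mathbb E\Lambda_b\le CL^2$. Applying (8) to $a$ and $b$ proves the lemma. ∎

### EC.2.3. Proof of Lemma 3

We drop the superscript $a$. Given the other clocks, $y_i$ is a stopping time for $P_i$. Hence, for every event $H$ determined by the other clocks,
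$$\mathbb E[n_i\mathbf 1_H]=\mathbb E[y_i\mathbf 1_H].\tag{10}$$
For a small constant $c_1$, let
$$\mathcal U=\mathcal E^c\cup\{y_i\ge s/2\}\cup\{\Lambda\ge c_1s^2\}.$$
Markov's inequality, (9) and (10) give $\mathbb P(\mathcal U)\le C\omega$, where $\omega=\mathbb En_i/s+Q/s^2$.

It suffices to find an event $H$ such that
$$\mathbb P(H)\le C\omega\qquad\text{and}\qquad\mathbb E[n_i\mathbf 1_{H^c}]\le CQ/s.\tag{11}$$
Indeed, Cauchy–Schwarz and Lemma 2 then give
$$\mathbb E\min\{n_i,X\}\le C\sqrt{Q\omega}+CQ/s\le C\sqrt{Q\,\mathbb En_i/s}+CQ/s.$$
This proves the lemma when $\mathbb En_i\ge Q/s$. Otherwise, the trivial bound $\mathbb En_i\le\sqrt{Q\,\mathbb En_i/s}$ proves it.

*Case 1: $\bar y_i\ge C_3\sqrt{KL}$ for a large constant $C_3$.* On $\mathcal E$ we have $y_i^*(\xi(y))\ge s$. By (5), $\mathcal U$ is the whole sample space, so we can take $H=\mathcal U$.

*Case 2: $\bar y_i<C_3\sqrt{KL}$.* Then $i$ is light. Let $\bar\xi$ be $\xi(\bar y)$ with its $i$th coordinate replaced by zero, and take
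$$H=\{d_i(\bar\xi)\le s\}.$$
Set $y^*=0$ and $d_i=0$ where they were undefined. The event $H$ does not depend on clock $i$.

On $\mathcal E$, Lemma EC.2 gives $|y-\bar y|\le C(\sqrt\Lambda+\sqrt{KL})$. By (4),
$$|\xi(y)-\bar\xi|\le C(\sqrt\Lambda+K^{1/4}L^{3/4}).$$
Here $K^{1/4}L^{3/4}=s(L^5/K)^{1/4}$. For large $C_0$, it follows that
$$|y_i-y_i^*(\bar\xi)|+|d_i(\xi(y))-d_i(\bar\xi)|\le C\sqrt\Lambda+s/4\quad\text{on }\mathcal E.\tag{12}$$

Consider a path in $H^c\cap\mathcal E$. If $\Lambda<c_1s^2$, then $d_i(\xi(y))\ge s/2$, and (5) gives $y_i\le2\Lambda/s$. If $\Lambda\ge c_1s^2$, then $y_i^*(\bar\xi)=0$ and (12) give $y_i\le C\Lambda/s$. With (9) and (10), this proves the second part of (11).

For the first part, call a possible value $\xi$ of $\bar\xi$ *near* if $|\xi|\le C\sqrt{KL}$ and $d_i(\xi)\le s$. Call it *active* if $y_i^*(\xi)\ge s$. By (12), an active $\bar\xi$ implies $\mathcal U$. It remains to compare the probabilities of near and active values.

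Let $e$ be the number of heavy coordinates, and fix the light coordinates. By Lemma EC.4 and the Lipschitz property of $y^*$, each near value has at least $cs^e$ active lattice points within distance $Cs$. Each lattice point is within that distance of at most $Cs^e$ near values.

The heavy coordinates of $\bar\xi$ are independent centered Poisson variables with variances in $[\kappa K,K]$. In the range considered, a unit step changes their log-probability by at most $C\sqrt{L/K}=C/s$. Points within distance $Cs$ thus have probabilities within a constant factor. Double counting gives
$$\mathbb P(H)\le\mathbb P(\mathcal E^c)+C\,\mathbb P(\bar\xi\text{ is active})\le C\omega.\qquad∎$$

### EC.2.4. Proof of Lemma 4

Let $\tilde F$ be the reward function under $\tilde\mu$. Put $g=\tilde F-F$ and $W=\tilde F(n^b)-\tilde F(n^a)$. Define
$$\mathcal A=\{i:\ A_i\ge KL^2\ \text{ and }\ \mathbb En_i^a\ge Q\}.$$
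Let $v'$ equal $\tilde v$ on $\mathcal A$ and $v$ elsewhere. Under the expectation $\mathbb E'$, give clock $i$ rate $v_i'/v_i$ and keep its speed. Choices then follow $v'$. We have
$$\Delta_a=\mathbb E[g(n^a)-g(n^b)]+(\mathbb EW-\mathbb E'W)+\mathbb E'W.\tag{13}$$

We first compare the two measures. For $i\in\mathcal A$, Lemma 1 gives
$$0\le\eta_i:=v_i'/v_i-1\le C\varepsilon_i/\sqrt K\le C/\sqrt{KL}.$$
Under the primed measure, with probability at least $1-T^{-10}$, every clock satisfies $|P_j(2K)-2K|\le C\sqrt{KL}$. On this event neither plan reads beyond $2K$. The likelihood ratio on $[0,2K]$ is then at most $\exp\big(\sum_{i\in\mathcal A}\eta_i(P_i(2K)-2K)\big)\le C$. Hence every bounded function $\Phi\ge0$ of the two runs satisfies
$$\mathbb E'\Phi\le C\,\mathbb E\Phi+T^{-10}\sup\Phi.\tag{14}$$

*First term of (13).* The $i$th summand of $g$ is nonnegative, vanishes at zero, and is $((\tilde\mu_i-\mu_i)/K)$-Lipschitz on $[0,K]$. It contributes at most $K^{-1}(\tilde\mu_i-\mu_i)\,\mathbb E\min\{n_i^a,X\}$.

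*Second term.* For $i\in\mathcal A$, Lemma 2 gives $\mathbb En_i^b\le\mathbb En_i^a+C\sqrt Q\le C\,\mathbb En_i^a$. The Kullback–Leibler divergence between the two laws of the joint run is therefore
$$\mathrm{KL}=\sum_{i\in\mathcal A}(\eta_i-\log(1+\eta_i))\,\mathbb E[y_i^a\vee y_i^b]\le\sum_{i\in\mathcal A}\eta_i^2\,(\mathbb En_i^a+\mathbb En_i^b)\le CI.$$
For the densities $q,q'$ of these laws, we have $\int(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}$. Also $|W|\le CX/K$. Cauchy–Schwarz, Lemma 2 and (14) give
$$|\mathbb EW-\mathbb E'W|\le\sqrt{\mathrm{KL}}\,\sqrt{2\mathbb EW^2+2\mathbb E'W^2}\le C\sqrt{IQ}/K.$$

*Third term.* By Lemma EC.1, $J_b(v',\tilde\mu)\le V(v',\tilde\mu)\le J_a(\tilde v,\tilde\mu)$. The same lemma and (14) yield
$$\mathbb E'W\le\frac CK\sum_{i\notin\mathcal A}(\tilde v_i-v_i)\,\mathbb En_i^a+CT^{-10}.$$
If $A_i<KL^2$, then $\varepsilon_i^2\ge1/(2L)$, and seller $i$ contributes at most $CLI$. Every other $i\notin\mathcal A$ has $\tilde v_i-v_i\le C\varepsilon_i/\sqrt K$ and $\mathbb En_i^a\le\sqrt{Q\,\mathbb En_i^a}$. She contributes at most $C\sqrt{IQ}/K$. ∎

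### EC.2.5. Proofs of Theorems 1 and 3

Failure of Lemma 1 costs at most $CM/T\le C$. Let $I_m$ be the value of $I$ in epoch $m$. Since $n_i\le K$,
$$\frac{n_i}{K+A_i}\le2\log\frac{K+A_i+n_i}{K+A_i}.$$
Telescoping and Jensen's inequality give
$$\sum_m\mathbb EI_m\le CL^2,\qquad\sum_m\mathbb E\sqrt{I_m}\le CL\sqrt M,\qquad\sum_m\mathbb EI_m^{2/3}\le CL^{4/3}M^{1/3}.\tag{15}$$

Suppose first that $K<C_0L^5$. Lemmas 1 and EC.1 give
$$\Delta_a\le J_a(\tilde v,\tilde\mu)-J_a(v,\mu)\le\frac CK\sum_i\varepsilon_i\,\mathbb En_i^a\le C\sqrt I.$$
The regret is at most $CL\sqrt M$, which proves both theorems in this range.

Now let $K\ge C_0L^5$. Lemmas 1, 3 and 4, together with $s\le K$, give
$$\Delta_a\le C\big(\sqrt{IQ/(Ks)}+LI+T^{-10}\big).$$
Substitute $\sqrt Q\le K\sqrt{\Delta_a}+L$ and solve for $\Delta_a$:
$$\Delta_a\le C\big(\sqrt{KL}\,I+L^{5/4}K^{-3/4}\sqrt I+T^{-10}\big).$$
By (15), the regret is at most $CL^{5/2}(\sqrt K+\sqrt MK^{-3/4})$. This proves Theorem 1 for $K\le M^{2/3}$.

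For $K>M^{2/3}$, use Lemma 2 instead:
$$\mathbb E\min\{n_i^a,X\}\le\min\{\mathbb En_i^a,C\sqrt Q\}\le C(\mathbb En_i^a)^{1/2}Q^{1/4}.$$
Since $Q\le CK^2$, Lemma 4 gives $\Delta_a\le C\big(\sqrt I\,(Q/K^2)^{1/4}+LI+T^{-10}\big)$. Solving again,
$$\Delta_a\le C\big(I^{2/3}+\sqrt{LI/K}+LI+T^{-10}\big).$$
By (15), the regret is at most $CL^3M^{1/3}$. This completes the proof of Theorem 1.

Finally, if $\tilde\mu=\mu$, the first term in Lemma 4 vanishes. Solving gives $\Delta_a\le C(LI+L\sqrt I/K+T^{-10})$, and (15) proves Theorem 3. ∎

## EC.3. Proofs for the Lower Bound

For $0\le k<K$, define the scaled *increment*
$$q_j(k)=K\big[f(\mu_j(k+1)/K)-f(\mu_jk/K)\big]=\frac{\mu_j}{(1+\mu_jk/K)(1+\mu_j(k+1)/K)}.$$
Anchor increments lie in $[1/4,1]$, and pool increments lie in $[1/20,1/6]$. In addition,
$$c/K\le q_j(k)-q_j(k+1)\le C/K,\qquad\mu_j-C/K\le q_j(0)\le\mu_j.\tag{16}$$

Let $Z$ be the number of proposals to the pool in an epoch. Replace the pool-proposal indicator of each nonstandard period by an independent Bernoulli$(\bar p)$ variable. This produces $Z_0\sim\mathrm{Bin}(K,\bar p)$ with $|Z-Z_0|\le D$.

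All our instances share the same $v$, so a given plan has the same law of $n$ in each. Only the sellers' decisions distinguish them. Changing $\mu_j$ by $x$ changes the law of seller $j$'s decision by a KL divergence of at most
$$Cx^2n_j/K.\tag{17}$$
This follows from $\mathrm{KL}(\mathrm{Ber}(q)\Vert\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$. By the chain rule, the expectations of these bounds add over sellers and epochs.

### EC.3.1. Proof of Lemma 5

The pool's contribution to $\bar F$ is $1/K$ times the sum of its $Z$ largest increments. Consider recursion (1) with terminal reward $\bar F$, and let $\bar V$ be its value.

As in Lemma EC.1, the brackets multiplied by $K$ lie in $[1/4,1]$ for anchors. For pool sellers they have a common value in $[1/20,1/6]$. The maximum in (1), multiplied by $K$, is at most $B\bar v=1/40$.

On this scale, every seller's bracket exceeds the maximum by at least $1/40$. Every anchor's bracket exceeds the pool's by at least $1/12$. By (2), the maximizers are exactly the standard assortments, and every other assortment loses at least $c/K$. Telescoping gives
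$$\bar V-\mathbb E\bar F(n^a)\ge c\,\mathbb ED/K.$$
The plan described in the lemma attains $\bar V$ and has $F=\bar F$ on every path. Since $F\le\bar F$ in general, $V=\bar V$, and both claims follow. ∎

Unless stated otherwise, take $\mu_1=1/8$, and put
$$\mu^\circ=\frac{\mu_1}{(1+\mu_1\bar p)^2}.$$
Then $q_1(\lfloor\bar pK\rfloor)=\mu^\circ+O(1/K)$. Pool sellers whose parameters are not specified are *dummies*, with $\mu_j=1/16$. Every increment of seller 1 is at least $8/81>1/16$. Moving a proposal from a dummy to seller 1 therefore gains at least $c/K$.

### EC.3.2. Proof of Lemma 6

Put $\gamma=\max\{C_4\sqrt{L/K},\,M^{-1/3}\}$. We prove a lower bound of $c/\gamma$.

The worst-case regret is always at least a constant. To see this, make every pool seller except seller 1 a dummy, and compare with the instance that exchanges sellers 1 and 2. The two values of $\ell$ sum to at least $c(Z+D)/K\ge cZ_0/K$. The first epoch alone then costs at least $c\bar p$ in one of the two instances. We may therefore assume that $\gamma$ is below a small constant.

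Let $\theta^\pm$ have $\mu_2=\mu^\circ\pm\gamma$, and put $t=\lfloor c_2\gamma K\rfloor$. Choose $c_2$ small and then $C_4$ large. By (16) and Hoeffding's inequality, we can ensure the following:

- $c_2\gamma K/2\le t\le\bar pK/3$.
- $|q_1(k)-\mu^\circ|\le\gamma/4$ whenever $|k-\bar pK|\le3t$.
- $q_2(k)\ge\mu_2-\gamma/4$ whenever $k\le2t$.
- $\mathbb P(|Z_0-\bar pK|>t/2)\le1/(4T)$.

Suppose that $|Z_0-\bar pK|\le t/2$. If $D>t/2$, then $\ell\ge c\gamma$ in both instances. Otherwise $|Z-\bar pK|\le t$, and we improve the allocation as follows.

Under $\theta^-$, moving all of seller 2's proposals to seller 1 gains at least $c\gamma n_2/K$. Under $\theta^+$, suppose that $n_2\le t$. Move the dummies' proposals to seller 1, and then move $t$ proposals from seller 1 to seller 2. This gains at least $t\gamma/(2K)\ge c\gamma^2$.

Write $x_a=\mathbb En_2^a$. Lemma 5 and Markov's inequality give
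$$\Delta_a(\theta^-)\ge c\gamma\Big(\frac{x_a}K-\frac1{4T}\Big),\qquad\Delta_a(\theta^+)\ge c\gamma^2\Big(\frac34-\frac{x_a}t\Big).$$

Let $U=\sum_mx_{a_m}$, and let $c_3$ be small. If $\mathbb E^-U\ge c_3K/\gamma^2$, the regret under $\theta^-$ is at least $c/\gamma$.

Otherwise, (17) bounds the total KL divergence by $Cc_3$. Since $M\gamma^3\ge1$, Markov's inequality also gives $\mathbb P^-(U>Mt/4)\le8c_3/c_2$. For small $c_3$, Pinsker's inequality yields $\mathbb P^+(U\le Mt/4)\ge1/2$. The regret under $\theta^+$ is then at least $cM\gamma^2\ge c/\gamma$. ∎

### EC.3.3. Proof of Lemma 7

Put $\epsilon=c_4K^{1/4}/\sqrt M$ for a small constant $c_4$. Since $K\le M^{2/5}$, we have $\epsilon\le c_4/K$. Let $\theta^0$ have $\mu_2=\mu_3=\mu^\circ$. Let $\theta^\pm$ have $\mu_2=\mu^\circ\pm\epsilon$ and $\mu_3=\mu^\circ\mp\epsilon$. If $K$ is below a large constant $K_0$, make seller 1 a dummy.

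*Step 1: No plan is good for both instances.* List the pool's increments under $\theta^0$ in decreasing order, keeping each equal pair $q_2(k)=q_3(k)$ adjacent. Call a position *split* if it holds the first member of such a pair.

For $K\ge K_0$, (16) shows that the first split position is $\bar pK+O(1)$ and that consecutive split positions are $O(1)$ apart. Every integer in $[\bar pK,\bar pK+\sqrt K]$ has binomial probability at least $c/\sqrt K$. Hence $\mathbb P(Z_0\text{ is split})\ge c$. For $K<K_0$, position 1 is split, and the same bound holds.

Follow the optimal plan for $\theta^0$ that allocates in this order, with seller 2 first in each pair. It ends with $n_2=n_3+1$ when $Z_0$ is split, and with $n_2=n_3$ otherwise. Taylor's formula gives
$$F^\pm(n)=F^0(n)\pm\epsilon\,[\chi(n_2)-\chi(n_3)]+O(\epsilon^2),\qquad\chi(k)=\frac{k/K}{(1+\mu^\circ k/K)^2}.$$
Here $\chi(k+1)-\chi(k)\ge c/K$ for $k<K$. Using this plan and its mirror image, we obtain
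$$V(\theta^\pm)\ge V(\theta^0)+c\epsilon/K-C\epsilon^2.$$
On the other hand, every plan has $J_a(\theta^+)+J_a(\theta^-)\le2V(\theta^0)+C\epsilon^2$. For small $c_4$, it follows that
$$\Delta_a(\theta^+)+\Delta_a(\theta^-)\ge c\epsilon/K\quad\text{for every plan }a.\tag{18}$$

*Step 2: A good plan collects little information.* We claim that
$$\mathbb E(n_2^a+n_3^a)\le C\sqrt K+CK\sqrt{\Delta_a(\theta^+)}.\tag{19}$$
This is trivial for $K<K_0$. Otherwise, let $j=\lfloor n_2+n_3-|Z-\bar pK|\rfloor$, and suppose that $j>0$.

After receiving the dummies' proposals, seller 1 holds at most $\bar pK-j$ proposals. The twins' increments are at most $\mu^\circ+1/K$. By (16), moving $j$ proposals from the twins to seller 1 gains at least $(cj^2-C)/K^2$. Hence, on every path,
$$n_2+n_3\le|Z_0-\bar pK|+D+C+CK\sqrt\ell.$$
Taking expectations and using Lemma 5 and $\Delta_a\le N$ proves (19).

*Step 3: Conclusion.* If $\mathrm{Reg}_\pi(\theta^+)>M/K$, we are done, because $M/K\ge\sqrt MK^{-3/4}$. Otherwise, (19) and Jensen's inequality show that the twins receive at most $CM\sqrt K$ proposals in expectation under $\theta^+$. By (17),
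$$\mathrm{KL}(\mathbb P^+\Vert\mathbb P^-)\le C\epsilon^2M/\sqrt K=Cc_4^2.$$
For small $c_4$, Pinsker's inequality puts the two laws of each plan $a_m$ within total variation distance $1/2$. Summing (18) over the epochs gives
$$\mathrm{Reg}_\pi(\theta^+)+\mathrm{Reg}_\pi(\theta^-)\ge cM\epsilon/K\ge c\sqrt M\,K^{-3/4}.\qquad∎$$
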